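# The Cover Time Determines the Optimal Error of Offset-Invariant Max Consensus over Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive link noise biases max consensus upward. This paper determines how much of the resulting error is unavoidable. We consider a fixed connected undirected network with independent Gaussian link noise of variance $\sigma^2$. Algorithms are required to be *offset invariant*: adding a constant to everything a node measures and receives adds that constant to everything it outputs. The usual max recursion and its drift-compensated version have this property. Suppose that the spread of the measurements is at most $B\sigma$, where $B$ is at least the number of nodes, and that the number of iterations $t$ exceeds an explicit transient. We prove that the optimal worst-case mean square error is within universal constant factors of $\sigma^2t_{\rm cov}/(|\mathcal E|t)$, where $t_{\rm cov}$ is the cover time of the random walk on the network and $|\mathcal E|$ is the number of links. The constant tends to $1/8$ when the hitting time is negligible compared with the cover time and the transient is negligible compared with $t$. The lower bound rests on a new property of the Gaussian free field: up to lower-order terms, a signal as high as the maximum of the field can be added to it without being detected. The upper bound is attained by a two-run algorithm that measures its own bias and subtracts half of it.

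**Index Terms:** Max consensus, minimax estimation, Gaussian free field, cover time, wireless sensor networks.

## I. Introduction

In max consensus, every node of a network must learn the largest of the node measurements by communicating with its neighbors. The task arises in anomaly detection, leader election and clock synchronization [1]. Over perfect links it is solved by repeatedly taking local maxima. Convergence is analyzed with max-plus algebra in [2], for randomized wireless protocols in [3], and under link failures in [4].

Additive noise changes the problem, because a maximum favors the observations whose noise is positive. A soft-max approximation with bounded transmissions is proposed in [5]. Muniraju, Tepedelenlioglu and Spanias [6] show that the noisy max recursion drifts linearly, and bound the drift using the spectral radius. They estimate the drift in a calibration run, subtract it, and obtain a variance bound that is linear in the diameter. A method based on distributed optimization is evaluated by simulation in [7], and a protocol that exploits interference is given in [8]. These works study particular algorithms. They leave open how much of the bias can be removed, and which property of the network determines the error that remains.

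The corresponding question for linear quantities is well understood. Differences of node values can be estimated by least squares from noisy differences along the links, with variance proportional to effective resistance [9]–[11]. The error of that estimate is a Gaussian free field. For the maximum, lower bounds come from signals that are large but undetectable. Such signals are known for independent noise [12] and for trees [13]. For logarithmically correlated fields they are provided by Gaussian multiplicative chaos [14], [15]. No such principle holds for Gaussian maxima in general. The $\ell_1$ norm of a Gaussian mean is a maximum of linear functionals, yet it can be estimated with an error of smaller order than the bias of the plug-in estimate [16].

### A. Statement of Contributions

We determine the optimal error of offset-invariant max consensus with Gaussian noise on every connected undirected graph. Let $\Gamma$ be the expected maximum of the Gaussian free field of the graph, and let $R$ be the largest effective resistance.

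1. We construct a random signal of height close to $\Gamma$, up to a multiple of $\sqrt R$, whose addition barely changes the law of the field (Theorem 1). No symmetry or geometric structure is assumed.
2. We deduce that, after any number $t$ of iterations, every offset-invariant algorithm has worst-case root mean square error at least $\frac{\sigma}{\sqrt{2t}}\big(\Gamma/2-O(\Gamma^{2/3}R^{1/6})\big)$, and also at least a universal constant times $\sigma\Gamma/\sqrt t$ (Theorem 2).
3. For measurements of bounded spread and $t$ beyond a transient, we give a matching algorithm whose transmissions stay within $\sigma$ of the sender's measurement (Theorem 3).

Known results [17], [18] then express the optimal error through the cover time (Theorem 4). To our knowledge, even the order of this error was not previously known for general graphs. In the regime $\Gamma\gg\sqrt R$, the conclusion is that bias correction can halve the worst-case root mean square error of the least squares estimate, and no offset-invariant method does better.

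### B. Paper Organization

Section II describes the model, and Section III collects known results. Section IV proves the lower bound. Section V presents the algorithm and the main theorem. Section VI gives examples and comparisons, and Section VII concludes.

Vectors and matrices are in boldface, and $\mathbf K(j,k)$ is an entry of $\mathbf K$. We write $\max\mathbf x$ for the largest entry of $\mathbf x$, $\|\cdot\|$ for the Euclidean norm, and $y_+=\max(y,0)$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## II. System Model

The network is a fixed connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The maximum degree is $\Delta$ and the diameter is $D$. We make the following assumptions.

i) Node $i$ holds a measurement $x_i\in\mathbb R$. The target is $x_{\max}=\max\mathbf x$.

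ii) In iteration $r$, node $j$ broadcasts a real number $u_j(r)$. Each neighbor $i$ observes, separately for each link,
$$y_{ij}(r)=u_j(r)+v_{ij}(r).$$
The noise samples are $\mathcal N(0,\sigma^2)$, independent over ordered pairs and iterations.

iii) The transmissions of node $i$, and its estimate $\hat x_i$ after $t$ iterations, are measurable functions of $x_i$ and its past observations. They may also depend on the graph and on shared randomness that is independent of the measurements and the noise.

iv) These functions are **offset invariant**. If a constant is added to $x_i$ and to every observation of node $i$, the same constant is added to its transmissions and to its estimate.

Assumption iv) holds for rules built from maxima, minima, medians, weighted averages and data-independent additive corrections, with any amount of memory.

For worst-case bounds, iv) is no restriction when the nodes lack a common zero, as with unsynchronized clocks. Suppose that node $i$ reads and emits all values relative to an unknown local zero. In the case where that zero equals $x_i$ for every $i$, an arbitrary algorithm acts as an offset-invariant one.

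When an exact common zero is available, iv) is a real restriction. It excludes the scheme of [5]. It also excludes sending coded digits of the measurements, which can achieve a much smaller error.

### A. Problem Statement

The *spread* of $\mathbf x$ is its largest entry minus its smallest. Fix $B\ge N$, and let $\mathcal X$ be the set of vectors with spread at most $B\sigma$. We wish to find
$$\mathcal M_i(t)=\inf\ \sup_{\mathbf x\in\mathcal X}\ \mathbb E\big[(\hat x_i-x_{\max})^2\big],\tag{1}$$
where the infimum is over all algorithms satisfying i)–iv) that use $t$ iterations.

## III. Mathematical Background

### A. Review of max-based consensus

The compensated recursion of [6] starts from $x_i(0)=x_i$ and sets
$$x_i(r+1)=\max\Big(x_i(r),\ \max_{j\in\mathcal N_i}\big(x_j(r)+v_{ij}(r)\big)\Big)-\hat\lambda_i.\tag{2}$$
The drift estimate $\hat\lambda_i$ comes from an earlier run on zero inputs, so it can be regarded as part of the shared randomness. Thus (2) satisfies i)–iv), however long the calibration lasts. The conventional recursion is the case $\hat\lambda_i=0$.

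### B. Review of the Gaussian free field

Fix a root $o$ and put $\mathcal V'=\mathcal V\setminus\{o\}$. Let $\mathbf L$ be the graph Laplacian with row and column $o$ removed, and let $\mathbf G=\mathbf L^{-1}$. The *Gaussian free field* rooted at $o$ is the centered Gaussian vector $\boldsymbol\eta$ with $\eta_o=0$ and covariance $\mathbf G$ on $\mathcal V'$. The variance of $\eta_j-\eta_k$ is the effective resistance between $j$ and $k$ when each link is a unit resistor. Define
$$\Gamma=\mathbb E\max\boldsymbol\eta,\qquad R=\max_{j,k}{\rm Var}(\eta_j-\eta_k).$$
Neither depends on the root, and $1/N\le R\le D$. Moreover,
$${\rm Var}(\max\boldsymbol\eta)\le R,\qquad \Gamma\ge\sqrt{R/(2\pi)}.\tag{3}$$
The first bound follows from the Gaussian Poincaré inequality [19]. The second follows by taking the maximum over a pair of nodes that attains $R$.

### C. Cover time

Consider simple random walk on $\mathcal G$. Let $t_{\rm cov}$ be the expected time to visit all nodes, from the worst starting node. Let $t_{\rm hit}$ be the largest expected time to go from one node to another. Let $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the transition matrix. We use three published results:
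$$|\mathcal E|R\le t_{\rm hit},\qquad c\le\frac{t_{\rm cov}}{|\mathcal E|\Gamma^2}\le C,\qquad \Big|\frac{t_{\rm cov}}{|\mathcal E|\Gamma^2}-1\Big|\le\frac{C\sqrt R}{\Gamma}.\tag{4}$$
The first follows from the commute time identity [20]. The second is the theorem of Ding, Lee and Peres [17]. For the third, Zhai [18] proves that, for $z\ge C$, the random time to visit all nodes differs from $|\mathcal E|\Gamma^2$ by more than $|\mathcal E|(\Gamma\sqrt{zR}+zR)$ with probability at most $Ce^{-cz}$. Integrating this bound and using (3) gives the stated form.

## IV. Lower Bound on the Error

### A. Reduction to a Gaussian location problem

**Lemma 1.** *Let $\tau=\sigma/\sqrt{2t}$. For every algorithm satisfying i)–iv) and every node $o$, there is a randomized function $f$, not depending on $\mathbf x$, such that $(\hat x_o-x_{\max})/\tau$ has the law of*
$$f(\boldsymbol\theta+\boldsymbol\eta)-\max\boldsymbol\theta,\qquad\text{where }\theta_j=(x_j-x_o)/\tau .$$

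**Proof:** Put $q_{ij}(r)=x_j-x_i+v_{ij}(r)$, and condition on the shared randomness. By iv), $u_i(r)-x_i$ is a function of the earlier values of $y_{ij}-x_i$. These satisfy
$$y_{ij}(r)-x_i=\big(u_j(r)-x_j\big)+q_{ij}(r).$$
By induction on $r$, every $u_i(r)-x_i$ is a function of the array $q$ alone, and so is $\hat x_o-x_o$.

The array $q$ is a Gaussian linear model with $2t$ observations of the difference along each link. Its least squares estimate of $(x_j-x_o)_{j\in\mathcal V'}$ is unbiased with covariance $\tau^2\mathbf G$, so it equals $\tau(\boldsymbol\theta+\boldsymbol\eta)$. The residuals are independent of this estimate, and their law does not depend on $\mathbf x$. We include them in the randomness of $f$. ∎

### B. Decomposition of the field into scales

We split the field using a heat kernel, as is standard for logarithmically correlated fields [21]. Here the underlying walk is given a speed measure $\boldsymbol\mu$, which will later be matched to the location of the maximum. This choice replaces any geometric assumption on the graph.

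In this subsection we multiply $\mathbf L$ by $R$, so that $R=1$ and $\mathbf G(j,j)\le1$. Node indices range over $\mathcal V'$. Let $\boldsymbol\mu$ be a probability vector with positive entries, put $\mathbf M={\rm diag}(\boldsymbol\mu)$, and define
$$\mathbf P_s=e^{-s\mathbf M^{-1}\mathbf L},\qquad \mathbf Q_s=\mathbf P_s\mathbf M^{-1}=\mathbf M^{-1/2}e^{-s\mathbf M^{-1/2}\mathbf L\mathbf M^{-1/2}}\mathbf M^{-1/2}.$$
The matrix $-\mathbf M^{-1}\mathbf L$ generates a Markov chain killed at $o$. Hence $\mathbf P_s$ has nonnegative entries and row sums at most one. The last expression shows that $\mathbf Q_s$ is symmetric and positive definite, that its diagonal entries decrease in $s$, and that
$$\int_0^\infty\mathbf Q_s\,ds=\mathbf G,\qquad \mathbf P_a\mathbf Q_s\mathbf P_a^T=\mathbf Q_{s+2a}.$$
In particular $s\mathbf Q_s(j,j)\le1$, and so $\mathbf Q_s(j,k)\le1/s$. Together with symmetry, this gives
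$$\mathbf P_s(j,k)\le\mu_k/s,\qquad \sum_j\mu_j\mathbf P_s(j,k)\le\mu_k.\tag{5}$$

Let $n\ge n_0$ be an integer, where $n_0$ is a sufficiently large universal constant, and put $\epsilon=n^{-1/2}$. For $m\ge n$ we have $\epsilon m^2\ge m^{3/2}$ and $\epsilon^2m\ge1$. Set $s_{n-1}=\infty$, and for $l\ge n$ define
$$s_l=e^{-l^2},\qquad \mathbf K_l=\int_{s_l}^{s_{l-1}}\mathbf Q_s\,ds,\qquad \kappa_l(j)=\sqrt{\mathbf K_l(j,j)}.$$
The matrices $\mathbf K_l$ are positive definite, have nonnegative entries, and sum to $\mathbf G$. The bound on the row sums of $\mathbf P_s$ gives
$$\sum_k\mathbf K_l(j,k)\mu_k\le e^{-(l-1)^2},\qquad l>n.\tag{6}$$

Let $\mathbf X_l\sim\mathcal N(0,\mathbf K_l)$, $l\ge n$, be independent, so that their sum is a Gaussian free field. The next lemma shows that, at every node, the normalized components up to scale $m$ have total square at most about $2m^2$. Nested constraints of this type are familiar from Derrida's generalized random energy model on a tree [22].

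**Lemma 2.** *There are deterministic numbers $g_l(j)\ge0$ with $\sum_j\mu_jg_l(j)\le2e^{-2l}$ such that, with probability at least $1-2e^{-n}$,*
$$\sum_{l=n}^m\frac{X_l(j)^2}{\kappa_l(j)^2+g_l(j)}\le2(1+2\epsilon)m^2\quad\text{for all }m\ge n\text{ and all }j.\tag{7}$$

**Proof:** We write the first few components as averages of slightly rougher fields. This replaces a union bound over the nodes by a single average against $\boldsymbol\mu$.

**Undo a short smoothing:** Fix $m\ge n$, and put $\delta=s_{m+1}$ and $\mathbf P=\mathbf P_{\delta/2}$. For $n\le l\le m$, the vectors $\tilde{\mathbf X}_l=\mathbf P^{-1}\mathbf X_l$ are independent, with covariances
$$\tilde{\mathbf K}_l=\int_{s_l-\delta}^{s_{l-1}-\delta}\mathbf Q_s\,ds.$$
Define
$$w_{l,m}(j)=\sum_k\mathbf P(j,k)\tilde{\mathbf K}_l(k,k),\qquad \chi(k)=\sum_{l=n}^m\frac{\tilde X_l(k)^2}{\tilde{\mathbf K}_l(k,k)}.$$
Each $\chi(k)$ is chi-square with at most $m$ degrees of freedom.

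**Bound all nodes at once:** Let $\beta=2(1+\epsilon)m^2$. Apply the Cauchy–Schwarz inequality to $\mathbf X_l=\mathbf P\tilde{\mathbf X}_l$, and then use (5). For every $j$,
$$\sum_{l=n}^m\frac{X_l(j)^2}{w_{l,m}(j)}\le\sum_k\mathbf P(j,k)\chi(k)\le\beta+\frac2\delta\sum_k\mu_k\big(\chi(k)-\beta\big)_+.\tag{8}$$
Take $\alpha=(1-1/m)/2$. Then $y_+\le e^{\alpha y}$ for all real $y$, and $\mathbb Ee^{\alpha\chi(k)}\le m^{m/2}$. The last term of (8), which does not depend on $j$, therefore has expectation at most
$$2e^{(m+1)^2}m^{m/2}e^{-(1+\epsilon)(m^2-m)}\le e^{-m}.$$
By Markov's inequality and a union bound over $m$, with probability at least $1-2e^{-n}$ the left side of (8) is at most $\beta+1\le2(1+2\epsilon)m^2$ for all $m$ and $j$.

**Compare the variances:** Jensen's inequality gives $w_{l,m}(j)\ge\kappa_l(j)^2$. By (5) and the bound $\mathbf Q_s(k,k)\le1/s$,
$$\sum_j\mu_j\big(w_{l,m}(j)-\kappa_l(j)^2\big)\le\sum_k\mu_k\big(\tilde{\mathbf K}_l(k,k)-\mathbf K_l(k,k)\big)\le\int_{s_l-\delta}^{s_l}\frac{ds}{s}\le\frac{2s_{m+1}}{s_l}.$$
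Set $g_l(j)=\sum_{m\ge l}\big(w_{l,m}(j)-\kappa_l(j)^2\big)$. Summing over $m$ gives $\sum_j\mu_jg_l(j)\le2e^{-2l}$. Since $w_{l,m}\le\kappa_l^2+g_l$, (7) follows. ∎

The next lemma is a converse. A random shift that satisfies slightly stricter constraints cannot be detected. Its proof adapts the truncated second moment method, as used for example in [15].

**Lemma 3.** *Let $\omega=(J,(b_l)_{l>n})$ consist of a random node and random nonnegative numbers, independent of $\boldsymbol\eta$. Suppose that $\mathbb P(J=j)\le2\mu_j$ for all $j$, that $b_l=0$ whenever $\kappa_l(J)<l^{-3}$, and that*
$$\sum_{l=n+1}^mb_l^2\le2(1-2\epsilon)m^2\quad\text{for all }m>n.\tag{9}$$
*Define $\theta_o=0$ and*
$$\theta_k=\sum_{l>n}b_l\,\frac{\mathbf K_l(k,J)}{\kappa_l(J)}.\tag{10}$$
*Then the total variation distance between the laws of $\boldsymbol\theta+\boldsymbol\eta$ and $\boldsymbol\eta$ is at most $1/n$.*

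**Proof:** We bound the relative entropy by comparing the shift with an independent copy of itself.

**Pass to white noise:** By (6), $\kappa_l(j)^2\le e^{-(l-1)^2}/\mu_j$. So $b_l$ vanishes outside a fixed finite set of scales. Write $\boldsymbol\eta=\sum_l\mathbf K_l^{1/2}\boldsymbol\xi_l$ with independent standard Gaussian vectors $\boldsymbol\xi_l$. Adding $\boldsymbol\theta$ amounts to adding
$$\mathbf h_l=b_l\,\mathbf K_l^{1/2}\mathbf e_J/\kappa_l(J)$$
to $\boldsymbol\xi_l$, where $\mathbf e_J$ is a coordinate vector. Note that $\|\mathbf h_l\|=b_l$.

Stack the finitely many relevant scales into vectors $\boldsymbol\xi$ and $\mathbf h$. Let $\mathbf h'$ be built from an independent copy $\omega'$ of $\omega$. The relative entropy of the law of $\boldsymbol\xi+\mathbf h$ with respect to that of $\boldsymbol\xi$ is $\mathbb E\log Z$, where
$$Z=\mathbb E_{\omega'}\exp\big(\langle\boldsymbol\xi+\mathbf h,\mathbf h'\rangle-\tfrac12\|\mathbf h'\|^2\big).$$

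**Find the last scale of overlap:** The hypotheses give
$$0\le\langle\mathbf h_l,\mathbf h_l'\rangle\le2l^8\,\mathbf K_l(J,J').$$
Let $m=m(\omega,\omega')$ be the largest $l>n$ for which this inner product exceeds $l^{-3}$. Put $m=n$ if there is none. By (6) and Markov's inequality,
$$\mathbb P(m=l)\le4l^{11}e^{-(l-1)^2},\qquad l>n.\tag{11}$$

**Separate the common part:** Let $\mathbf h_{\le m}$ be $\mathbf h$ with the scales above $m$ set to zero, so that $\mathbf h_{\le n}=\mathbf 0$. The exponent in $Z$ equals
$$\log Y+\langle\boldsymbol\xi,\mathbf h_{\le m}\rangle+\tfrac12\|\mathbf h_{\le m}\|^2+\langle\mathbf h-\mathbf h_{\le m},\mathbf h'\rangle,\tag{12}$$
where
$$Y=\exp\big(\langle\boldsymbol\xi,\mathbf h'-\mathbf h_{\le m}\rangle-\tfrac12\|\mathbf h'-\mathbf h_{\le m}\|^2\big).$$
Since $m$ does not depend on $\boldsymbol\xi$, we have $\mathbb E[Y\mid\omega,\omega']=1$. The last term of (12) is at most $\sum_{l>n}l^{-3}\le1/(2n^2)$.

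To control the second term, put
$$U=\max_{l>n}\big(\langle\boldsymbol\xi,\mathbf h_{\le l}\rangle-\epsilon l^2\big)_+ .$$
This does not depend on $\omega'$. Given $\omega$, the inner product is a centered Gaussian of variance at most $2l^2$. Therefore
$$\mathbb EU\le\sum_{l>n}2l\,e^{-\epsilon^2l^2/4}\le\sum_{l>n}2l\,e^{-l/4}.$$

**Bound the relative entropy:** Put $\gamma_n=1$ and $\gamma_l=e^{(1-\epsilon)l^2}$ for $l>n$. By (9) and (12),
$$Z\le e^{U+1/(2n^2)}\,\mathbb E_{\omega'}[Y\gamma_m].$$
Jensen's inequality and (11) give, for $n\ge n_0$,
$$\mathbb E\log Z\le\mathbb EU+\frac1{2n^2}+\log\Big(1+\sum_{l>n}4l^{11}e^{2l-l^{3/2}}\Big)\le\frac1{n^2}.$$
The claim follows from the data processing inequality and Pinsker's inequality. ∎

### C. Hiding a signal as high as the maximum

**Theorem 1.** *There is a universal $n_0$ such that the following holds for every connected graph, every root $o$ and every integer $n\ge n_0$. There is a random vector $\boldsymbol\theta$, independent of $\boldsymbol\eta$, such that:*

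*(a) $\theta_o=0$, and $0\le\theta_k\le C\sqrt{R\log N}$ for all $k$;*

*(b) the laws of $\boldsymbol\theta+\boldsymbol\eta$ and $\boldsymbol\eta$ are within total variation distance $1/n$;*

*(c) with probability at least $1-3/n^2$,*
$$\max\boldsymbol\theta\ge(1-2n^{-1/2})\Gamma-4n\sqrt R .$$

**Proof:** We take an independent copy of the field, record how its maximum is divided among the scales, and plant a slightly reduced version of that profile. By scaling, assume $R=1$.

**Choose the measure:** Let $\boldsymbol\eta'$ be an independent copy of $\boldsymbol\eta$, and let $J$ be its maximizer on $\mathcal V'$. Set
$$\mu_j=\tfrac12\mathbb P(J=j)+\frac1{2(N-1)}.$$
This vector depends only on the law of $\boldsymbol\eta'$. We may therefore use it in Section IV-B and realize $\boldsymbol\eta'$ as $\sum_{l\ge n}\mathbf X_l$.

**Choose the amplitudes:** Let $\Omega$ be the event (7), and put
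$$z_l=\frac{X_l(J)_+}{\sqrt{\kappa_l(J)^2+g_l(J)}}.$$
For $l>n$, set $b_l=(1-2\epsilon)z_l$ if $\Omega$ occurs and $\kappa_l(J)\ge l^{-3}$. Otherwise set $b_l=0$. Since $(1-2\epsilon)^2(1+2\epsilon)\le1-2\epsilon$, condition (9) holds. Define $\boldsymbol\theta$ by (10). Lemma 3 gives (b).

**Bound the entries:** By (6), $\kappa_l(J)^2\le2Ne^{-(l-1)^2}$. Hence $b_l=0$ for $l>C\sqrt{\log N}$, and (9) gives $\sum_lb_l^2\le C\log N$. Also $0\le\theta_k\le\sum_lb_l\kappa_l(k)$ and $\sum_l\kappa_l(k)^2\le1$. The Cauchy–Schwarz inequality gives (a).

**Bound the height:** We have $\theta_J=\sum_lb_l\kappa_l(J)$ and
$$\eta_J'\le\sum_{l\ge n}z_l\big(\kappa_l(J)+\sqrt{g_l(J)}\big).$$
On $\Omega$, every $z_l$ is at most $2l$. Thus $z_n\kappa_n(J)\le2n$, and the terms $z_l\kappa_l(J)$ with $l>n$ and $\kappa_l(J)<l^{-3}$ sum to at most $1$. So on $\Omega$,
$$\max\boldsymbol\eta'=(\eta_J')_+\le\frac{\theta_J}{1-2\epsilon}+2n+1+\sum_{l\ge n}2l\sqrt{g_l(J)}.\tag{13}$$
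By Lemma 2, $\mathbb Eg_l(J)\le4e^{-2l}$. The last sum in (13) therefore has expectation at most $\sum_{l\ge n}4le^{-l}\le n^{-2}$, and it exceeds $1$ with probability at most $n^{-2}$. By (3) and Chebyshev's inequality, $\max\boldsymbol\eta'<\Gamma-n$ with probability at most $n^{-2}$. Finally, $\Omega$ fails with probability at most $n^{-2}$. Outside these three events, (13) gives $\theta_J\ge(1-2\epsilon)(\Gamma-3n-2)$, which proves (c). ∎

### D. The lower bound

**Theorem 2 (Lower Bound).** *For every $t\ge1$, every algorithm satisfying i)–iv), and every node $o$,*
$$\sup_{\mathbf x}\ \mathbb E|\hat x_o-x_{\max}|\ \ge\ \frac{\sigma}{\sqrt{2t}}\max\Big(\frac\Gamma2-C\,\Gamma^{2/3}R^{1/6},\ c\,\Gamma\Big).\tag{14}$$
*The supremum may be restricted to vectors of spread at most $C\sigma\sqrt{R\log N/t}$.*

**Proof:** Let $f$ be given by Lemma 1. Let $\mathcal R$ be the supremum of $\mathbb E|f(\boldsymbol\theta+\boldsymbol\eta)-\max\boldsymbol\theta|$ over the deterministic vectors satisfying part (a) of Theorem 1. It suffices to bound $\mathcal R$ from below.

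**Compare two hypotheses:** Suppose that a random $\boldsymbol\theta$, independent of $\boldsymbol\eta$, satisfies (a). Suppose also that $\max\boldsymbol\theta\ge H>0$ with probability at least $1-p$, and that the laws of $\boldsymbol\theta+\boldsymbol\eta$ and $\boldsymbol\eta$ are within total variation distance $p'$. Let $\tilde f$ be $f$ clipped to $[0,H]$. Then
$$\mathbb E\tilde f(\boldsymbol\eta)\le\mathcal R,\qquad \mathbb E\tilde f(\boldsymbol\theta+\boldsymbol\eta)\ge(1-p)H-\mathcal R.$$
These two expectations differ by at most $p'H$. Hence
$$2\mathcal R\ge(1-p-p')H.\tag{15}$$

**The leading term:** Apply Theorem 1 with $n=\max\big(n_0,\lceil(\Gamma/\sqrt R)^{2/3}\rceil\big)$. By (3), both $n^{-1/2}\Gamma$ and $n\sqrt R$ are at most $C\Gamma^{2/3}R^{1/6}$. So (15) gives
$$\mathcal R\ge\Gamma/2-C\Gamma^{2/3}R^{1/6}.$$
If the height in part (c) is not positive, this bound holds trivially.

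**The uniform bound:** The preceding bound gives $\mathcal R\ge\Gamma/4$ when $\Gamma/\sqrt R$ exceeds a universal constant. For the remaining graphs, the triangle inequality provides a node $j$ with $\mathbf G(j,j)\ge R/4$. Take $\theta_k=\mathbf G(k,j)/\sqrt{\mathbf G(j,j)}$, which lies in $[0,\sqrt R]$. This shift has relative entropy $1/2$, so (15) applies with $p=0$, $p'=1/2$ and $H=\sqrt R/2$. It gives $\mathcal R\ge\sqrt R/8\ge c\Gamma$. ∎

## V. Optimal Max Consensus Algorithm

The algorithm first measures the difference along each link in both directions. Half the difference of the two readings estimates the signal, while half their sum is pure noise with the same variance. The nodes apply the same least squares computation to both arrays, using the relaxation method of [10], [11]. The second computation measures the bias that the first would have if all measurements were equal. Calibrating on zero data is the idea of [6], but here only half of the measured bias is subtracted.

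The nodes know their own labels, $\sigma$, $B$, the horizon $t$, and the length $t_0$ of the second run. They need no other knowledge of the graph.

In the second run they exchange packets that describe differences only. Put $\Lambda=\lceil\log(Bt)\rceil$, and let $C_1$ be a sufficiently large universal integer. A packet has $C_1\Lambda$ bits. It holds a label and two numbers of magnitude at most $\sigma(Bt)^3$, rounded to multiples of $\sigma(Bt)^{-10}$. Node $j$ sends a bit by broadcasting $x_j+\sigma$ or $x_j-\sigma$ for $C_1\Lambda$ iterations. A neighbor compares the mean of these observations with its mean from the first run. Let $\nu$ be the largest integer such that $3\nu+1$ packet rounds fit into $t_0$ iterations.

---

**Algorithm 1: Max consensus with half compensation (node $i$)**

**First run** ($t-t_0$ iterations):

1. Broadcast $x_i$ in every iteration. Let $\bar y_{ij}$ be the mean of the observations from $j$, and put $\bar q_{ij}=\bar y_{ij}-x_i$.

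**Second run** ($t_0$ iterations):

2. In one round, announce the label $i$.
3. In $\nu$ rounds, announce the pairs $(j,\bar q_{ij})$ for $j\in\mathcal N_i$. Form
$$a_{ij}=\tfrac12(\bar q_{ij}-\bar q_{ji}),\qquad a'_{ij}=\tfrac12\,{\rm sgn}(j-i)\,(\bar q_{ij}+\bar q_{ji}).$$
4. Starting from $\phi_i=0$, exchange values for $\nu$ rounds and update
$$\phi_i\leftarrow\phi_i+\frac1{2d_i}\sum_{j\in\mathcal N_i}(\phi_j-\phi_i-a_{ij}).$$
In parallel, compute $\phi'_i$ in the same way from $a'$.
5. In $\nu$ rounds, find $\max\boldsymbol\phi$ and $\max\boldsymbol\phi'$ by forwarding the largest values heard so far.

**Output** the following value, clipped to $[x_i,\ x_i+B\sigma]$:
$$\hat x_i=x_i+(\max\boldsymbol\phi-\phi_i)-\tfrac12(\max\boldsymbol\phi'-\phi'_i).\tag{16}$$

---

Every output of node $i$ is $x_i$ plus a function of the differences $y_{ij}(r)-x_i$. The algorithm is therefore offset invariant.

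### A. Performance Analysis

For a sufficiently large universal constant $C_0$, define the transient
$$t_*=\big\lceil C_0(\Delta+D+t_{\rm rel})\log^3(Bt)\big\rceil.$$

**Theorem 3 (Upper Bound).** *Suppose that $t_*\le t_0\le t/2$. For every $\mathbf x\in\mathcal X$ and every node $i$, Algorithm 1 satisfies*
$$\sqrt{\mathbb E(\hat x_i-x_{\max})^2}\le\frac{\sigma}{\sqrt{2(t-t_0)}}\Big(\frac\Gamma2+3\sqrt R\Big).\tag{17}$$

**Proof:** We first analyze (16) with exact least squares solutions, and then bound the errors of the second run. Put $\tau=\sigma/\sqrt{2(t-t_0)}$.

**The exact computation:** Over the links with $j<k$, the variables $a_{jk}-(x_k-x_j)$ and $a'_{jk}$ are independent $\mathcal N(0,\tau^2)$. Let $\boldsymbol\phi^*$ minimize $\sum_{\{j,k\}\in\mathcal E}(\phi_k-\phi_j-a_{jk})^2$ subject to $\phi_i=0$. Define $\boldsymbol\phi'^*$ from $a'$ in the same way. Then
$$\phi^*_j=x_j-x_i+\tau\eta_j,\qquad \phi'^*_j=\tau\eta'_j,$$
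where $\boldsymbol\eta$ and $\boldsymbol\eta'$ are Gaussian free fields rooted at $i$. With these vectors, the error of (16) is $\tau\big(W-\frac12\max\boldsymbol\eta'\big)$, where
$$W=\max_j\big((x_j-x_{\max})/\tau+\eta_j\big).$$
If $x_{j^*}=x_{\max}$, then $\eta_{j^*}\le W\le\max\boldsymbol\eta$. Consequently,
$$\big|W-\tfrac12\max\boldsymbol\eta'\big|\le\frac\Gamma2+|\eta_{j^*}|+|\max\boldsymbol\eta-\Gamma|+\tfrac12|\max\boldsymbol\eta'-\Gamma|.$$
By (3), the root mean square error is at most $\tau\big(\Gamma/2+\frac52\sqrt R\big)$. Clipping cannot increase it, because $x_{\max}\in[x_i,x_i+B\sigma]$.

**Decoding errors:** Consider the event that, on every link, the mean noise over the first run and over each repeated bit has magnitude less than $\sigma/2$. On this event all packets are decoded correctly. It fails with probability at most
$$2N^2(t+1)e^{-C_1\Lambda/8}\le(Bt)^{-10}.$$
The error never exceeds $B\sigma$, so failure adds at most $\sigma(Bt)^{-4}$ to the root mean square error.

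**Numerical errors:** Assume that this event occurs. The choice of $C_0$ ensures $\nu\ge\Delta+D+30\,t_{\rm rel}\Lambda$, so steps 3 and 5 finish. All entries of $a$ and $a'$ have magnitude at most $2B\sigma$.

The linear part of step 4 is the transition matrix of the lazy random walk, which does not increase the maximum norm. The iterates therefore fit into the packets, and rounding errors accumulate to at most $Ct\sigma(Bt)^{-10}$.

The vector $\boldsymbol\phi^*$ is a fixed point of the exact update. Its differences along the links are an orthogonal projection of $a$, so its entries have magnitude at most $2B\sigma\sqrt{N|\mathcal E|}\le2\sigma B^3$. The lazy walk has nonnegative eigenvalues, spectral gap $1/(2t_{\rm rel})$, and stationary probabilities at least $N^{-2}$. After $\nu$ exact updates, $\boldsymbol\phi-\boldsymbol\phi^*$ is thus within $2\sigma B^3Ne^{-\nu/(2t_{\rm rel})}$ of a constant vector in the maximum norm. The same holds for $\boldsymbol\phi'-\boldsymbol\phi'^*$.

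Constant vectors cancel in (16). The computed output is therefore within $\sigma(Bt)^{-4}$ of the exact one. Since $R\ge1/B$, the decoding and numerical contributions total at most $\frac12\tau\sqrt R$. This proves (17). ∎

We can now state the main result.

**Theorem 4 (Optimal Error).** *Under assumptions i)–iv), let $B\ge N$ and $t\ge2t_*$. For every connected undirected graph and every node $i$,*
$$c\,\frac{\sigma^2t_{\rm cov}}{|\mathcal E|\,t}\le\mathcal M_i(t)\le C\,\frac{\sigma^2t_{\rm cov}}{|\mathcal E|\,t},\tag{18}$$
*and*
$$\left|\frac{8|\mathcal E|\,t}{\sigma^2t_{\rm cov}}\,\mathcal M_i(t)-1\right|\le C\left[\Big(\frac{t_{\rm hit}}{t_{\rm cov}}\Big)^{1/6}+\frac{t_*}{t}\right].\tag{19}$$

**Proof:** Since $R\le D\le t/C_0$ and $B\ge N$, the vectors used in Theorem 2 belong to $\mathcal X$. The root mean square error is at least the mean absolute error. Theorem 2, Theorem 3 with $t_0=t_*$, and (3) show that the ratio
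$$\frac{8t\,\mathcal M_i(t)}{\sigma^2\Gamma^2}$$
lies between two positive universal constants. They also show that it differs from $1$ by at most $C\big[(R/\Gamma^2)^{1/6}+t_*/t\big]$. By (4), $R/\Gamma^2\le Ct_{\rm hit}/t_{\rm cov}$. Replacing $\Gamma^2$ by $t_{\rm cov}/|\mathcal E|$, again using (4), gives (18) and (19). ∎

## VI. Examples and Comparisons

### A. Standard topologies

The table evaluates Theorem 4 as $N\to\infty$ and $t/t_*\to\infty$. The cover time of the torus is due to Dembo, Peres, Rosen and Zeitouni [23], and the others are classical [20]. The first three families have $t_{\rm hit}/t_{\rm cov}\to0$, so their constants are exact.

| Network | $t_{\rm cov}$ | Optimal mean square error |
|---|---|---|
| Star | $\sim2N\log N$ | $\sim\sigma^2\log N/(4t)$ |
| Complete graph | $\sim N\log N$ | $\sim\sigma^2\log N/(4Nt)$ |
| $\sqrt N\times\sqrt N$ torus | $\sim N\log^2N/\pi$ | $\sim\sigma^2\log^2N/(16\pi t)$ |
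| Path | $\Theta(N^2)$ | $\Theta(\sigma^2N/t)$ |

The spectral radius, which appears in the drift bounds of [6], does not determine the optimal error. It is bounded for both the path and the torus, whose errors differ by a factor of order $N/\log^2N$.

### B. Comparison with existing works

After a calibration run of $t_{\max}$ iterations and $D$ iterations of (2), the variance bound in [6] is $\sigma^2(D^2/t_{\max}+D)$. On a star this is at most $6\sigma^2$. Theorem 2 with $t=2$ shows that the worst-case mean square error is at least $(1-o(1))\sigma^2\log N/8$. Bias therefore dominates on large stars, and a longer calibration cannot remove it.

On the torus, repeating each transmission of (2) and averaging, within a total of $t$ iterations, reduces that variance bound to order $\sigma^2N/t$. Beyond the transient, Algorithm 1 has mean square error of order $\sigma^2\log^2N/t$, including bias.

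The factor $1/2$ in (16) is needed for the sharp constant. When all measurements are equal, the uncorrected estimate has bias $\tau\Gamma$. When one measurement is far above the others, it is nearly unbiased. For $\Gamma\gg\sqrt R$, subtracting all of the measured bias or none of it therefore gives asymptotically four times the optimal worst-case mean square error.

## VII. Conclusion

For offset-invariant algorithms on a fixed undirected network with Gaussian link noise and measurements of bounded spread, the optimal mean square error of max consensus beyond a transient has order $\sigma^2t_{\rm cov}/(|\mathcal E|t)$. The constant is asymptotically $1/8$ when $t_{\rm hit}\ll t_{\rm cov}$ and $t\gg t_*$. The lower bound follows from hiding a signal in the Gaussian free field, and it is attained by least squares with half of the bias removed.

The matching algorithm uses binary signalling for differences in its second run. We have not determined how closely monotone analog recursions such as (2) can approach the bound. Non-Gaussian noise, link failures and the shortest possible transient are also not treated here.
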